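# A Quasi-Polynomial Hierarchy for Exact Robust Temporal Smoothness with Orthogonal Features, Tight under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust temporal smoothness writes the coefficients of $m$ sequential tasks with $d$ features as a sum of two matrices. In the first, each feature has few jumps. In the second, few tasks are nonzero. We ask what it costs to fit this model exactly, with the two counts in place of their convex surrogates. For squared loss, orthogonal features and every fixed $d$, we give an algorithm that runs in time $m^{O(\log^{\lfloor d/2\rfloor}m)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for every $d\ge2$, already for identity designs. Thus every two features multiply the exponent by $\log m$. Two features suffice for NP-hardness if orthogonality is dropped, or if the jump count is replaced by the Laplacian penalty. All hard instances use numbers with polynomially many bits.

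## Introduction

Multi-task models for longitudinal data usually assume that neighboring time points have similar coefficients. Zhou et al. (2023) observed that outlier tasks violate this assumption, and proposed to decompose the coefficient matrix as $W=P+R$. Their fused Lasso based framework, FRoTS, lets each row of $P$ jump at its own times and lets a few columns of $R$ absorb the outlier tasks. Their Laplacian based framework, LRoTS, penalizes the squared increments of $P$ instead.

The analysis of FRoTS is phrased in terms of two counts: the number of jumps in $P$ and the number of nonzero columns in $R$. The estimator replaces both by norms, and robustness then adds almost nothing to the cost of an iteration. We ask what robustness costs when the two counts are minimized exactly.

Either ingredient alone is easy for orthogonal features. Without outlier tasks, the rows separate and are solved by optimal partitioning (Jackson et al. 2005). With outlier tasks but change points shared by all features, each segment has only $m^{O(d)}$ candidate outlier sets, and the same dynamic program applies. The difficulty comes from the combination that is specific to FRoTS: jumps belong to features, while outliers belong to tasks.

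Exact polynomial algorithms are known for one feature, both with the jump count (Fearnhead and Rigaill 2019) and with the Laplacian penalty (Bhathena et al. 2024). The latter approach extends to bounded treewidth, with a running time that depends on numerical parameters (Bhathena et al. 2026). Fisch, Eckley, and Fearnhead (2019) treat multivariate anomalies around a fixed baseline. In other outlier problems, such as PCA with outliers (Fomin et al. 2019), fixing the dimension gives polynomial time. We know of no earlier subexponential exact algorithm or superpolynomial lower bound for our problem at fixed $d\ge2$.

Our tools come from parametric shortest paths. With one parameter, an $n$-vertex graph has $n^{O(\log n)}$ breakpoints (Gusfield 1980). This bound is attained (Carstensen 1983; Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019). We borrow the three-copy recursion of those constructions. We choose its weights so that the total cost is an exact square, and then nest the construction inside itself.

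Our algorithm simulates a parallel computation on unknown parameters, following Megiddo (1983) and Mulmuley (1999). Several parameters were studied by Barth, Funke, and Proissl (2022), and we recall a recent announcement of an $n^{O(q\log n)}$ bound for $q$ parameters. We claim no novelty for that step.

Our contributions are as follows.

- For orthogonal features and fixed $d$, we solve exact FRoTS in time $m^{O(\log^{\lfloor d/2\rfloor}m)}$ times a polynomial in the input length.
- Under ETH, we prove a matching lower bound for every $d\ge2$. Exact FRoTS then yields an infinite, strictly increasing chain of NP-intermediate problems.
- For $d=2$, we prove that exact LRoTS with orthogonal features and exact FRoTS with general designs are both NP-hard.

**Notations:** Let $\mathbb N_m=\{1,\dots,m\}$, with $m\ge2$. The $t$-th column of $P$ is $\boldsymbol p_t$. Inputs are rational, and $L$ is their total bit length. Constants in running times may depend on $d$.

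## The Exact Frameworks

Task $t$ has a data matrix $X_t\in\mathbb R^{d\times n_t}$ and a squared loss. Let $\ell_t$ be this loss minus its minimum. The features are *orthogonal* if every $X_tX_t^T$ is diagonal. In that case
$$\ell_t(\boldsymbol w)=\sum_{j=1}^d a_{jt}(w_j-y_{jt})^2,\qquad a_{jt}\ge0,$$
and the input consists of the $a_{jt}$, the $y_{jt}$ and $\lambda_1,\lambda_2>0$. The *identity design* has all $a_{jt}=1$.

We charge $\lambda_2$ for each nonzero column of $R$. Minimizing over that column leaves the truncated loss $\min\{\ell_t(\boldsymbol p_t),\lambda_2\}$.

### Exact Laplacian Based Framework

*Exact LRoTS* is the problem
$$\min_P\ \sum_{t=1}^m\min\{\ell_t(\boldsymbol p_t),\lambda_2\}+\lambda_1\sum_{t<m}\|\boldsymbol p_t-\boldsymbol p_{t+1}\|^2.\tag{1}$$

### Exact Fused Framework

*Exact FRoTS* is the problem
$$\min_P\ \sum_{t=1}^m\min\{\ell_t(\boldsymbol p_t),\lambda_2\}+\lambda_1\,\bigl|\{(j,t):p_{jt}\ne p_{j,t+1}\}\bigr|.\tag{2}$$
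In the notation of Zhou et al. (2023), its penalty is $\lambda_1|\mathcal Q(FP^T)|+\lambda_2|\mathcal J(R)|$.

## Optimization Algorithm

In this section the features are orthogonal. All proofs are in the Appendix.

### Patterns

A *pattern* on an interval $I$ of tasks marks each task as an inlier or an outlier. It also places *cuts*, each in one row and in one gap between consecutive tasks of $I$. The cuts divide the rows into *segments*. The *support* of the pattern is the set of rows that contain a cut, and its *rank* is the size of the support.

A segment of row $j$ at level $x$ costs $\sum a_{jt}(x-y_{jt})^2$, summed over its inliers. The *free cost* of a pattern is $\lambda_1$ per cut, plus $\lambda_2$ per outlier, plus the cost of every segment at its best level. The optimum of (2) is the least free cost of a pattern on $\mathbb N_m$.

For $\phi=(\phi^-,\phi^+)\in\mathbb R^{2d}$, the *pinned cost* differs in two ways. The first segment of row $j$ must take level $\phi_j^-$. If that row has a cut, its last segment must take level $\phi_j^+$.

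To break ties, give each task and each possible cut a distinct power of two. The *index* of a pattern is the sum of these numbers over its outliers and cuts. We compare patterns by cost first and by index second. A pattern is *extremal* if, for some $\phi$, it is least under the pinned cost among all patterns with the same interval and support.

**Lemma 1.** *The restriction of an extremal pattern to a subinterval is extremal.*

**Lemma 2.** *The interval of a pattern with support $J$ and rank $k\ge1$ splits into consecutive intervals $B_0,S_1,B_1,\dots,S_h,B_h$, with $h\ge1$, such that:*

- *each $B_i$ is empty or has rank at most $k-1$;*
- *each $S_i$ has support $J$;*
- *each $S_i$ without its two end tasks is empty or has rank at most $k-2$.*

No segment in a row of $J$ can pass through an $S_i$, so the $S_i$ can serve as the states of a dynamic program. Their rank drops by two, which produces the exponent $\lfloor d/2\rfloor$.

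### Computing the Candidate Lists

We build lists $\emptyset=\mathcal C_{-1}\subseteq\mathcal C_0\subseteq\dots\subseteq\mathcal C_{d-1}$. The list $\mathcal C_k$ will contain all extremal patterns of rank at most $k$, on all intervals.

Every function compared below is affine in the $4d$ quantities $\phi_i,\phi_i^2$. Recall that $s$ affine functions on $\mathbb R^{4d}$ have at most $(2s+1)^{4d}$ sign vectors. These can be listed by adding one function at a time and solving linear programs.

For $\mathcal C_0$, list the sign vectors of the $m$ functions $\ell_t(\phi^-)-\lambda_2$. For each sign vector and each interval, store the pattern without cuts whose outliers are the tasks of positive sign.

For $|J|=k\ge1$ and an interval $I$, define an acyclic multigraph $G(I,J)$.

- **Nodes.** There is a source before $I$ and a sink after $I$. The other nodes are the patterns with support $J$ on subintervals of $I$ whose interior, obtained by removing the two end tasks, is empty or belongs to $\mathcal C_{k-2}$.
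- **Arcs.** Let $u$ lie entirely before $v$, with $(u,v)\ne(\text{source},\text{sink})$. There is one arc for each way to fill the space between them. A filling consists of a member of $\mathcal C_{k-1}$ on the intervening tasks, if there are any, and cuts in the adjoining gaps. All its cuts must lie in rows of $J$.
- **Weights.** The arc is charged for the tasks and gaps after $u$, up to the end of $v$. It pays their penalties and their inlier residuals in the rows outside $J$, at the levels $\phi^-$. It also pays for every segment in a row of $J$ that is closed by a cut in these gaps, or by the end of $I$ when $v$ is the sink.

Unless $u$ is the source, it has a cut in every row of $J$. Each charged segment is therefore determined by the arc and its endpoints. Consequently every source–sink path spells a pattern on $I$ with support $J$, and its weight is the pinned cost of that pattern. The index is also additive along the path.

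For fixed $\phi$, a least path can be found in rounds. Round zero selects the least arc between each pair of nodes. Then $\lceil\log_2 m\rceil$ rounds of min-plus squaring follow. We run this procedure without knowing $\phi$, branching in each round over all sign vectors of that round's cost comparisons. The list $\mathcal C_k$ consists of $\mathcal C_{k-1}$ and all outputs, over all $I$ and $J$.

Finally, we compute one shortest path in $G(\mathbb N_m,\mathbb N_d)$ with free segment costs. We return the pattern of least free cost among this one and the members of $\mathcal C_{d-1}$ on $\mathbb N_m$.

**Theorem 1.** *For orthogonal features and every fixed $d\ge1$, this algorithm solves (2) in time*
$$2^{O(\log^{\lfloor d/2\rfloor+1}m)}\,L^{O(1)}.$$

## Theoretical Analysis

### Basic Assumption

**Assumption 1 (ETH; Impagliazzo and Paturi 2001).** *There is $\epsilon>0$ such that no algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$.*

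### Lower Bound for Exact FRoTS

A *program* is a layered acyclic multigraph with one source, one sink and at least one source–sink path, together with finitely many real variables. Each variable $x_v$ has a weight $w_v>0$ and is *live* on an interval of edge layers. Each edge has a cost that is affine in the variables live in its layer. A path and an assignment together cost
$$\sum_v w_vx_v^2+\sum_{e\in\text{path}}\Bigl(\alpha_{e0}+\sum_v\alpha_{ev}x_v\Bigr).\tag{3}$$
The *value* of the program is the minimum of (3). Its *width* is the largest number of variables live in one layer. Its *skeleton* consists of the number of layers and the variables, with their weights and live intervals.

A *memory* of length $N$ over an alphabet $\Sigma$ is a family of programs $\Pi_{a,b}$, for $a\in\mathbb N_N$ and $b\in\Sigma$. They share a skeleton, which includes a variable $\theta$ that is live throughout. Let $\psi_{a,b}(\theta)$ be the minimum cost of $\Pi_{a,b}$ at fixed $\theta$. We require:

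- **(M1)** $\psi_{a,b}\ge0$.
- **(M2)** For each $r\in\Sigma^N$, some $\theta$ satisfies $\psi_{a,r_a}(\theta)=0$ for all $a$.
- **(M3)** $\psi_{a,b}(\theta)+\psi_{a,b'}(\theta)\ge1$ for all $\theta$, all $a$ and all $b\ne b'$.

Thus one real number stores a word, and $\Pi_{a,b}$ tests the claim that its $a$-th letter is $b$.

**Lemma 3.** *Fix $j\ge1$. For all $K\ge1$ and $n\ge2$, a memory of length $K^j$, alphabet size $n$ and width at most $2j-1$ can be built in time $(n2^K)^{O(1)}$.*

**Lemma 4.** *Fix $d\ge2$. Consider programs of width at most $d-1$ whose value is either $0$ or at least $1$. Distinguishing the two cases reduces in polynomial time to comparing the optimum of (2) with a threshold, for $d$ features, the identity design, $\lambda_1=2$ and $\lambda_2=1$.*

These two lemmas give our main lower bound.

**Theorem 2.** *Under Assumption 1, for every $d\ge2$ there is $c_d>0$ such that no algorithm solves (2) with $d$ features in time*
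$$2^{c_d\log^{\lfloor d/2\rfloor+1}m}\,L^{O(1)}.$$
*This holds even for the decision version with the identity design, $\lambda_1=2$ and $\lambda_2=1$.*

**Corollary 1.** *Under Assumption 1, for each fixed $d\ge2$, the decision version of (2) with orthogonal features is in NP, is not in P, and is not NP-hard. The version with $d+2$ features has no polynomial-time reduction to it.*

Under ETH, Theorems 1 and 2 therefore determine the dependence on $m$ for orthogonal features:

| Features | 1 | 2, 3 | 4, 5 | 6, 7 | $\cdots$ |
|---|---|---|---|---|---|
| Time | $m^{O(1)}$ | $m^{\Theta(\log m)}$ | $m^{\Theta(\log^2m)}$ | $m^{\Theta(\log^3m)}$ | $\cdots$ |

## Limits on Possible Extensions

Theorem 1 uses the fact that, once a pattern is fixed, different segments do not interact. A Laplacian penalty or a correlated design destroys this property, and two features then suffice for NP-hardness.

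**Theorem 3.** *Let $d=2$.*

*(a) Problem (1) is NP-hard for orthogonal features with arbitrary rational $a_{jt}\ge0$.*

*(b) Problem (2) is NP-hard for general, possibly singular, designs.*

## Conclusion

For orthogonal features and fixed $d$, we determined the complexity of exact FRoTS under ETH, up to a constant in the exponent. The lower bounds concern exact optimization on high-precision inputs. They do not apply to the convex relaxations, and they do not rule out good approximations or fast algorithms on noisy data. We leave open the complexity of exact LRoTS with the identity design and fixed $d\ge2$.

## Appendix

### Proof of Lemma 1

Let $c$ be extremal on $I$ for $\phi$, and let $P$ be its matrix of levels. Let $c'$ be its restriction to $[s,t]$, and put $\phi'=(\boldsymbol p_s,\boldsymbol p_t)$. The pinned cost of $c'$ at $\phi'$ is the part of the cost of $c$ incurred inside $[s,t]$.

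Suppose that a pattern $c''$ on $[s,t]$ with the same support is smaller at $\phi'$. Replace $c'$ by $c''$ and use the levels of $c''$. Columns $s$ and $t$ do not change, because a row without cuts in $c''$ also has none in $c'$. Hence the new levels are constant on the new segments and respect $\phi$. The support on $I$ is unchanged. Re-optimizing the unpinned levels cannot increase the cost, so the new pattern is smaller than $c$. This is a contradiction. ∎

### Proof of Lemma 2

Take the shortest prefix of rank $k$, and let $t$ be its last task. Take the largest $s$ for which $[s,t]$ has rank $k$, and set $S_1=[s,t]$. The tasks before $s$ form $B_0$, which is empty or has rank less than $k$.

Both $[s+1,t]$ and $[s,t-1]$ have rank less than $k$. So some row has its only cut within $S_1$ in the first gap, and some row has its only cut in the last gap. If $t\ge s+2$, the two gaps differ, and hence so do the two rows. Thus $[s+1,t-1]$ has rank at most $k-2$.

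Repeat from $t+1$ until the remainder is empty or has rank less than $k$. ∎

### Proof of Theorem 1

We first show that $\mathcal C_k$ contains every extremal pattern of rank at most $k$. An extremal pattern of rank zero marks $t$ as an outlier exactly when $\ell_t(\phi^-)>\lambda_2$, so it lies in $\mathcal C_0$.

Let $c$ be extremal for $\phi$, with interval $I$, support $J$ and rank $k\ge1$. By Lemmas 1 and 2 and induction, some path of $G(I,J)$ spells $c$. Every path spells a competitor of $c$, so every least path at $\phi$ spells $c$. Paths have at most $m$ arcs. Hence the branch that follows the true signs at $\phi$ outputs $c$.

The least pattern on $\mathbb N_m$ for the free cost is extremal. Indeed, take $\phi$ to be its own end levels, and note that pinning never lowers a cost. If its rank is less than $d$, it lies in $\mathcal C_{d-1}$. Otherwise a path of $G(\mathbb N_m,\mathbb N_d)$ spells it. This proves correctness.

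For the running time, put $h_k=\log\bigl(m(1+|\mathcal C_k|)\bigr)$, so that $h_{-1},h_0=O(\log m)$. For $|J|=k$, the graph has $2^{O(h_{k-2})}$ nodes and $2^{O(h_{k-1})}$ arcs. Round zero therefore has $2^{O(h_{k-1})}$ branches. A squaring round makes a number of comparisons that is polynomial in the number of nodes, so it has only $2^{O(h_{k-2})}$ branches. Hence
$$h_k=O(h_{k-1}+h_{k-2}\log m),\qquad\text{and so}\qquad h_k=O(\log^{\lceil k/2\rceil+1}m).$$
Every path weight is a sum of penalties and at most $dm$ segment costs, so its coefficients have $L^{O(1)}$ bits. The final shortest path computation needs no branching. The total time is $2^{O(h_{d-1})}L^{O(1)}$, and $\lceil(d-1)/2\rceil=\lfloor d/2\rfloor$. ∎

### An Exact Square

A *walk* is a sequence of moves. Move $i$ has a label $k_i\in\mathbb N_K$, a sign $s_i$ and coefficients $A_i,B_i,C_i$. Given numbers $\rho_i$, the *register* is defined by $z_0=0$ and $z_i=z_{i-1}+s_i\rho_i$. Put
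$$E(\theta,\rho)=\theta^2+\sum_i\bigl(A_i\rho_i^2-2B_i\theta\rho_i+C_iz_{i-1}\rho_i\bigr).\tag{4}$$
We call $\rho$ *consistent with* $r=(r_1,\dots,r_K)$ if $\rho_i=r_{k_i}$ for all $i$.

**Lemma 5.** *Let $1/\mu$ be a positive integer and $D=\mu\mathbb Z\cap[0,1]$. In time polynomial in $2^K$ and $\log(1/\mu)$, one can construct a walk with fewer than $3^K$ moves that uses every label, a linear map $x$ on $\mathbb R^K$, and $\gamma\in(0,1)$ with the following properties. For all $\theta$ and all $\rho_i\in D$:*

1. *if $\rho$ is consistent with $r$, then $E=(\theta-x(r))^2$;*
2. *if $\rho$ is consistent with no $r$, then $E\ge\gamma$;*
3. *for distinct $r,r'\in D^K$, we have $(\theta-x(r))^2+(\theta-x(r'))^2\ge\gamma$.*

*Proof.* Set $U=3^K$ and
$$\beta_1=\tfrac12,\qquad \beta_{k+1}=\frac{\mu^2\beta_k^2}{36U^3},\qquad \gamma=\frac{\mu^2\beta_K^2}{4U}.$$
Let $x_k=\sum_{l\le k}\beta_lr_l$ and $x(r)=x_K$. For $r\in D^K$, all $x_k$ lie in $[0,1]$.

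Let $\Gamma_0$ be empty. With $\tau'=2s\omega\beta_k$, let $\Gamma_k(s,\omega,\tau)$ be the concatenation of:

- $\Gamma_{k-1}(s,\omega/3,\tau-\tau')$;
- $\Gamma_{k-1}(-s,\omega/3,0)$;
- one move with label $k$, sign $s$ and $(A,B,C)=(\omega\beta_k^2,\ \omega\beta_k,\ \tau\beta_k)$;
- $\Gamma_{k-1}(s,\omega/3,\tau')$.

The walk is $\Gamma_K(1,1,0)$. Its coefficients have $O(2^K(K+\log(1/\mu)))$ bits.

Suppose that $\Gamma_k(s,\omega,\tau)$ starts with register $z$ and that its moves are consistent with $r$. We claim that it adds $s(r_1+\dots+r_k)$ to the register and contributes
$$\omega(x_k^2-2\theta x_k)+\tau zx_k\tag{5}$$
to (4). By induction, the first two parts return the register to $z$, and the last part starts at $z+sr_k$. The total contribution is
$$\omega(x_{k-1}^2-2\theta x_{k-1})+(\tau-\tau')zx_{k-1}+\tau'(z+sr_k)x_{k-1}+\omega(\beta_k^2r_k^2-2\theta\beta_kr_k)+\tau\beta_kzr_k.$$
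This equals (5), because $s\tau'=2\omega\beta_k$. Property 1 follows.

For property 2, let $k$ be the least label on which two moves disagree. The walk consists of $3^{K-k}$ copies of $\Gamma_k$, each with $\omega=3^{k-K}$, and of moves with larger labels. Each copy has exactly one move with label $k$, so it is internally consistent and (5) applies. Let $\xi_1,\xi_2,\dots$ be the values of $x_k$ in the copies, and let $\bar\xi$ be their mean. Two of them differ by at least $\mu\beta_k$. With $t=|\theta-\bar\xi|$,
$$\theta^2+\sum_h\omega(\xi_h^2-2\theta\xi_h)=\sum_h\omega(\theta-\xi_h)^2\ge t^2+\frac{\mu^2\beta_k^2}{2U}.$$
Each copy has $|\tau|\le2\sum_{l>k}\beta_l\le4\beta_{k+1}$. Each move with a larger label has $|A|,|B|,|C|\le\beta_{k+1}$. Moreover $|z_i|\le U$ and $|\theta|\le1+t$. So the remaining terms of $E$ total at least $-\beta_{k+1}(5U^2+3U+2Ut)$. Since $t^2-2U\beta_{k+1}t\ge-U^2\beta_{k+1}$,
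$$E\ge\frac{\mu^2\beta_k^2}{2U}-9U^2\beta_{k+1}=\frac{\mu^2\beta_k^2}{4U}\ge\gamma.$$

For property 3, let $r$ and $r'$ first differ at $k$. Then $|x(r)-x(r')|\ge\mu\beta_k-2\beta_{k+1}\ge\mu\beta_K/2$. The sum of the two squares is therefore at least $\mu^2\beta_K^2/8\ge\gamma$. ∎

### Proof of Lemma 3

We use three operations on programs.

- *Scaling* multiplies all weights and edge costs by a positive number.
- *Series composition* joins sinks to sources. Specified variables are shared and their weights add. All other variables are fresh. The costs add.
- *Parallel composition* applies to programs with a common skeleton. It identifies their sources, sinks and variables, and keeps the weights. The cost is that of the branch taken.

Let $N=K^{j-1}$ and $\Sigma=\{0,\dots,n-1\}$. For $u\in\mathbb Z^N$, write $\langle u\rangle=\sum_a u_an^{-a}$. Apply Lemma 5 with $\mu=n^{-N}$. The map $\langle\cdot\rangle$ sends $\Sigma^N$ injectively into $D$.

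We run the walk on vectors $\rho_i\in\Sigma^N$, with $z_0=0$ and $z_i=z_{i-1}+s_i\rho_i$, and we evaluate (4) at $\langle\rho_i\rangle$ and $\langle z_i\rangle$. The entries of $z_i$ lie in $\Sigma'=\{-3^Kn,\dots,3^Kn\}$. We will build a program $\Pi$ with two properties at every $\theta$:

- **(P1)** Each path either costs at least $1$ under every assignment of the other variables, or specifies a sequence $\rho$ and costs at least $E(\theta,\rho)$.
- **(P2)** Each $\rho$ is specified by a path that attains $E(\theta,\rho)$.

*The case $j=1$.* Here $N=1$. The nodes store the register, and the edges of layer $i$ choose $\rho_i$ and pay the $i$-th summand of (4). A final layer of zero-cost edges leads to the sink. The only variable is $\theta$, with weight $1$.

*The case $j>1$.* By induction, take a memory of length $N$ over $\Sigma'$ with width at most $2j-3$. The program $\Pi$ has one phase for each move. The variable $\theta$ has weight $1$ and is always live. A variable $\zeta_i$, which is meant to store $z_i$, is live in phases $i$ and $i+1$, where these exist.

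Phase $i$ is a series composition of $N^2$ stages, one for each $(a,a')\in\mathbb N_N^2$. A stage is a parallel composition with one branch for each $(u,v,u',v')\in(\Sigma')^4$ such that
$$b_1=s_i(v-u)\in\Sigma,\qquad b_2=s_i(v'-u')\in\Sigma.$$
In phase $1$ we also require $u=u'=0$.

The branch claims that $z_{i-1}$ has entries $u,u'$ at positions $a,a'$, and that $z_i$ has entries $v,v'$ there. It runs the four corresponding tests on $\zeta_{i-1}$ and $\zeta_i$ in series, each scaled by $\Lambda$. It then takes one edge of cost
$$n^{-a-a'}(A_ib_1b_2+C_iub_2)-2B_i\theta\,n^{-a}b_1\,\mathbf 1[a=a'].\tag{6}$$
All branches of a stage have the same skeleton. The live variables are $\theta$, $\zeta_{i-1}$, $\zeta_i$ and at most $2j-4$ internal variables of one test. The width is thus at most $2j-1$.

Let $H$ be the sum of the absolute values of the coefficients of all edge costs (6), and take $\Lambda=1+H+H^2$. Along any path, $\theta^2$ plus the costs (6) is at least $-H-H^2$.

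If a path claims two different values for one entry of some $z_i$, its tests cost at least $\Lambda$ by (M1) and (M3). Its total cost is then at least $1$. Otherwise its claims determine all the $z_i$ and $\rho_i$, and $\theta^2$ plus the costs (6) equals $E(\theta,\rho)$. This gives (P1). For any $\rho$, (M2) provides values of the $\zeta_i$ at which all truthful tests cost zero. This gives (P2).

*The new memory.* View a word of length $KN$ as $r=(r_1,\dots,r_K)$ with $r_k\in\Sigma^N$. For a position $(k,a)$ and a letter $b$, fix a move with label $k$. Delete from $\Pi$ the edges or branches that give the $a$-th entry of this move a value other than $b$. Then scale by $1/\gamma$. The resulting programs share a skeleton.

By (P1) and Lemma 5, every cost in such a program is either at least $1$, or at least
$$\gamma^{-1}\bigl(\theta-x(\langle r_1\rangle,\dots,\langle r_K\rangle)\bigr)^2$$
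for some word $r$ with letter $b$ at $(k,a)$. This gives (M1), and property 3 of Lemma 5 gives (M3). Taking $\theta=x(\langle r_1\rangle,\dots,\langle r_K\rangle)$ in (P2) gives (M2).

Each of the $j$ levels increases the alphabet size, the number of edges and the bit lengths by at most a factor polynomial in $n2^K$. ∎

### Proof of Lemma 4

Let the program have $T$ edge layers. Assign its variables to rows $2,\dots,d$ so that variables in the same row have disjoint live intervals. This is possible because the width is at most $d-1$. Add unused variables of weight $1$ so that these intervals partition the layers in each row. There are then $V\le(d-1)T$ variables.

Give all edges and variables distinct integer labels $\iota(\cdot)$. Number the nodes within each node layer, giving the source and the sink the number $1$. Write $\mathrm{tail}(e)$ and $\mathrm{head}(e)$ for the numbers of the endpoints of $e$.

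*The tasks.* Put $\Delta=2dT+2$. Each edge layer contributes $\Delta$ rounds, and each round contains one task for each edge of the layer. Layers and rounds follow one another in time, with one exception. The last round of layer $i$ and the first round of layer $i+1$ are merged and sorted by node number. We use heads for layer $i$ and tails for layer $i+1$, and layer $i$ comes first in ties.

The data of a task of edge $e$ are:

- $4\iota(e)\pm\eta g_e$ in row $1$, with the sign alternating between rounds;
- $4\iota(v)+\eta f_{ev}$ in the row of each live variable $v$.

We choose $g_e$, $f_{ev}$ and $\eta$ below, with all $|\eta g_e|,|\eta f_{ev}|\le1/2$.

*The optimal patterns.* In an optimal pattern, no segment contains inliers with different labels in its row. Otherwise one of them has squared residual at least $9/4$, and marking it as an outlier lowers the cost. We consider only patterns with this property. Their free cost is
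$$m-2d+\kappa+\mathrm{RSS},\qquad \kappa=2\,\#\text{segments}-\#\text{inliers},$$
where RSS is the total segment cost.

Let $k_i$ be the number of segments of row $1$ that contain inliers from layer $i$. List these inliers in time order. Two consecutive ones lie in different rounds or in different segments. So if $k_i\ge1$, there are at most $\Delta+k_i-1$ of them. These segments and inliers then contribute at least $k_i+1-\Delta$ to $\kappa$.

If all $k_i\ge1$, each variable also needs its own segment, and therefore
$$\kappa\ge\kappa_0:=T(2-\Delta)+2V.$$
If some $k_i=0$, then $\kappa\ge(T-1)(2-\Delta)>\kappa_0$.

Hence $\kappa=\kappa_0$ forces the inliers to be all the tasks of one edge $e_i$ in each layer, with exactly one segment for each chosen edge and each variable. By the ordering of the merged rounds, such a pattern exists if and only if
$$\mathrm{head}(e_i)\le\mathrm{tail}(e_{i+1})\quad\text{for all }i<T.\tag{7}$$

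*The residual cost.* Let $v$ be live in $T_v$ layers. Put
$$\sigma_v=\sqrt{w_v/(\Delta T_v)},\qquad f_{ev}=-\frac{\alpha_{ev}}{2\Delta\sigma_v}.$$
At level $4\iota(v)+\eta\sigma_vx_v$, the segment of $v$ costs
$$\eta^2\Bigl(w_vx_v^2+\sum_i\alpha_{e_iv}x_v+\Delta\sum_if_{e_iv}^2\Bigr),$$
where the sums run over the layers in which $v$ is live. The segment of $e_i$ in row $1$ costs $\eta^2\Delta g_{e_i}^2$.

For every choice of one edge per layer, the minimum of (3) over the variables has absolute value at most
$$H=\sum_e|\alpha_{e0}|+\sum_v\frac{(\sum_e|\alpha_{ev}|)^2}{4w_v}.$$
Define $g_e\ge0$ by
$$\Delta g_e^2+\Delta\sum_vf_{ev}^2=\alpha_{e0}+(2H+1)\bigl(\mathrm{tail}(e)-\mathrm{head}(e)\bigr)+M,$$
where $M\ge0$ is large enough for this to be solvable for every $e$. Then $\mathrm{RSS}/\eta^2$ equals the minimum of (3) for $e_1,\dots,e_T$, plus
$$TM+(2H+1)\sum_{i<T}\bigl(\mathrm{tail}(e_{i+1})-\mathrm{head}(e_i)\bigr).$$
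Under (7), the last sum is a nonnegative integer, and it vanishes exactly on paths. So the best sequence is a path.

Choose $\eta$ to be a power of two that also satisfies $\eta^2(H+TM)<1$. Since $\kappa$ is an integer, the optimum of (2) is
$$m-2d+\kappa_0+\eta^2(TM+\text{value of the program}).$$

Finally, round every entry to a rational number within $\eta^2/(8md)$. The map $\boldsymbol y\mapsto\min\{\|\boldsymbol y-\boldsymbol p\|^2,1\}$ is $2$-Lipschitz, so the optimum moves by at most $\eta^2/4$. The threshold $m-2d+\kappa_0+\eta^2(TM+\tfrac12)$ separates the two cases. All these numbers can be computed in polynomial time. ∎

### Proofs of Theorem 2 and Corollary 1

Let $j=\lfloor d/2\rfloor$. Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ distinct nonempty clauses. Put $K=\lceil\nu^{1/(j+1)}\rceil$. An assignment is a word of length $K^j$ over the alphabet $\{0,1\}^K$. Lemma 3 gives a memory for such words, of width at most $2j-1\le d-1$.

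For each clause, compose in parallel all $\Pi_{a,b}$ for which letter $b$ at position $a$ satisfies a literal of the clause. Compose the clauses in series, sharing $\theta$.

If the formula is satisfiable, the value is $0$ by (M1) and (M2). If the value is less than $1$, then by (M1) and (M3) an optimal path never assigns two letters to one position. Its choices extend to a satisfying assignment.

Lemma 4 now produces an instance of (2) in time $2^{O(K)}$, so $m,L\le2^{O(K)}$. An algorithm as in Theorem 2 would decide the formula in time $2^{O(c_d\nu)+O(K)}$. For small $c_d$ this contradicts Assumption 1, which proves Theorem 2.

For the corollary, a pattern is a certificate, so the problem is in NP. Theorem 2 shows that it is not in P. If it were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time. Lastly, apply the above reduction with $d+2$ features, so that $\nu=\Theta(K^{j+2})$. A polynomial-time reduction to $d$ features, followed by Theorem 1, would decide the formula in time $2^{O(K^{j+1})}=2^{o(\nu)}$. ∎

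### Proof of Theorem 3

**(a)** We reduce from Partition, with positive integers $w_1,\dots,w_n$. In this proof, $O(\cdot)$ hides factors polynomial in $n$ and $\max_g w_g$. Let $\lambda_1=\lambda_2=1$, and index the tasks by $-2n,\dots,3n$.

The *pins* have $\boldsymbol y_t=0$. Their weights $(a_{1t},a_{2t})$ are $(1/\epsilon,1/\epsilon)$ for $t\le0$, and $(0,1/\epsilon)$ for $t=3,6,\dots,3n$. The other $2n$ tasks are *switches*. For these, put
$$f_{3g-2}=-3g\,w_g,\qquad f_{3g-1}=(3g-1)w_g,\qquad \boldsymbol u_t=(f_t,\Lambda),$$
where $\Lambda=2\sum_{s,t}\min(s,t)|f_sf_t|$. Let $G$ be block diagonal, with one block $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$ for each pair $\{3g-2,3g-1\}$. Define
$$B_{st}=\min(s,t)f_sf_t+\Lambda^2G_{st},\qquad h=B\mathbf 1.$$
Switch $t$ has both weights equal to $a_t=\epsilon^2\|\boldsymbol u_t\|^2/(1+\epsilon^2h_t)$, and $\boldsymbol y_t=\epsilon\boldsymbol u_t/a_t$. Then
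$$\ell_t(\boldsymbol p)=1+\epsilon^2h_t-2\epsilon\,\boldsymbol u_t^T\boldsymbol p+a_t\|\boldsymbol p\|^2.$$

The matrix $P=0$ costs at most $2n$. So at an optimum, one of the $2n+1$ initial pins is an inlier, and the Laplacian term is at most $2n$. Hence $P=O(1)$. Each switch then costs at least $1-O(\epsilon)$, so for small $\epsilon$ no pin is an outlier.

Write $P=\epsilon Q$, and let $\xi\in\{0,1\}^{2n}$ mark the inlier switches. The objective is $2n+\epsilon^2\Phi$, where
$$\Phi=\sum_t\xi_t\bigl(h_t-2\boldsymbol u_t^T\boldsymbol q_t+a_t\|\boldsymbol q_t\|^2\bigr)+\sum_t\|\boldsymbol q_t-\boldsymbol q_{t+1}\|^2+\epsilon^{-1}\sum_{\text{pinned}}q_{jt}^2.$$
At the optimum $\Phi\le0$, and the last two sums total at least $\max_t\|\boldsymbol q_t\|^2/(5n+1)$. Therefore $Q=O(1)$, and the pinned entries are $O(\sqrt\epsilon)$. Forcing those entries to zero and dropping the $a_t$ terms changes the minimum by $O(\sqrt\epsilon)$.

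After this change, the inverse Laplacians of the two rows are $\min(s,t)$ and $G$. With $\sigma=2\xi-\mathbf 1$, we obtain
$$\min\Phi=\min_\xi\,(h^T\xi-\xi^TB\xi)+O(\sqrt\epsilon)=\tfrac14\Bigl(\mathbf 1^TB\mathbf 1-\max_\sigma\sigma^TB\sigma\Bigr)+O(\sqrt\epsilon).$$

Unequal signs within a pair lose $4\Lambda^2/3$, which exceeds any gain from the first part of $B$. So a maximizer has a single sign $\sigma_g$ on pair $g$. On that pair, $\sum f_t=-w_g$ and $\sum tf_t=w_g$. Hence $\sigma^TB\sigma$ is a computable constant minus $(\sum_gw_g\sigma_g)^2$. An $\epsilon$ with polynomially many bits makes the error smaller than $1/10$, and the optimum then decides Partition.

**(b)** We reduce from Subset Sum, with positive integers $w_1,\dots,w_n$ and target $b$. Put $D_t=w_1+\dots+w_t$, $\lambda_1=1/(25n)$ and $\lambda_2=1$. Use the losses
$$\ell_0(\boldsymbol p)=\|\boldsymbol p\|^2,\qquad \ell_t(\boldsymbol p)=(p_1-p_2-D_t)^2\quad(0<t<n),\qquad \ell_n(\boldsymbol p)=\|\boldsymbol p-(b,\,b-D_n)\|^2.$$

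Given a subset with sum $b$, start at zero. Raise row $1$ by $w_t$ at the steps in the subset, and lower row $2$ by $w_t$ at the other steps. The cost is $1/25$.

Conversely, consider a solution of cost at most $1/25$. It has no outlier, and $|p_{1t}-p_{2t}-D_t|<1/2$ for every $t$. Each of the $n$ gaps therefore contains a jump. This exhausts the budget, so each gap contains exactly one jump and all losses vanish. The numbers $w_t$ at the jumps of row $1$ then sum to $b$. ∎
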